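\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[shortlabels]{enumitem}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\def\R{\mathbb{R}}
\def\M{\mathcal{M}}
\def\T{\mathrm{T}}
\def\I{\mathcal{I}}
\def\E{\mathbb{E}}
\def\Retr{\mathrm{Retr}}
\def\Proj{\mathrm{Proj}}
\def\dist{\mathrm{dist}}

\title{Adaptive Manifold Proximal Linear Algorithms with Optimal Dimension-Free
Complexity under the Kurdyka--\L{}ojasiewicz Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the dimension-free first-order oracle complexity of minimizing
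$f+h\circ c$ over a compact submanifold when a Kurdyka--\L{}ojasiewicz (KL)
inequality holds on the initial sublevel set. Let $G$ bound the product of the
Lipschitz constants of $h$ and $c$, and let $L$ bound the linearization error.
Suppose that the slope at optimality gap $s$ is at least $g(s)\le G$, with $g(s)$
and $s/g(s)$ nondecreasing. One inexact proximal linear algorithm, which knows
neither $g$ nor the optimal value, reduces the gap from $\Delta$ to a given
$\delta\le\Delta/2$ with
\[
O\left(\int_\delta^\Delta\Big(\frac{G}{s\,g(s)}+\frac{GL}{g(s)^3}\Big)ds\right)
\]
oracle calls. We prove a matching lower bound for randomized algorithms on
high-dimensional spheres, provided that $g(s)^2/s$ is monotone and that
$g(\Delta)/G$, $L\Delta/G^2$ and $\delta/\Delta$ are below an absolute constant.
For KL exponent $\theta$, the optimal order is $\log(1/\delta)$ if $\theta=0$,
$\delta^{-\theta}$ if $0<\theta\le1/2$, and $\delta^{1-3\theta}$ if
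$1/2\le\theta\le1$. The IManPL algorithm of Zheng, Yu, Ma and Xue, with its low
accuracy stopping condition and a fixed step size, attains this order for all
$\theta\in[1/2,1]$ at once.
\end{abstract}

\noindent\textbf{Keywords:} Composite Optimization, Manifold Optimization, Proximal
Linear Algorithm, Adaptive Stopping, Kurdyka--\L{}ojasiewicz Inequality, Lower Bounds

\section{Introduction}

We study the number of first-order oracle calls needed to solve
\begin{equation}\label{problem}
\min_{z\in\M}F(z):=f(z)+h(c(z)).
\end{equation}
The set $\M\subset\R^n$ is a compact embedded submanifold, $f$ and $c$ have
Lipschitz derivatives, and $h$ is convex and Lipschitz. In applications, the
objective usually satisfies a Kurdyka--\L{}ojasiewicz (KL) inequality just above
each critical value $F_\star$:
\begin{equation}\label{KL}
|\partial F|(z):=\dist\big(0,\Proj_{\T_z\M}\partial F(z)\big)\ge g\big(F(z)-F_\star\big).
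\end{equation}
Here $g=1/\varphi'$, where $\varphi$ is the desingularizing function. The choice
$g(s)=\mu s^\theta$ corresponds to KL exponent $\theta$. Two families of examples
motivate this paper.
\begin{itemize}
\item \textbf{Sparse spectral clustering (SSC) and sparse PCA (SPCA).} These models
add an $\ell_1$ penalty on $UU^\top$ or on $U$ to a quadratic on the Stiefel manifold
\citep{wang,chen}. They are semialgebraic, so \eqref{KL} holds locally with some
$\theta<1$ \citep{bdl}. The exponent is generally not known in advance.
\item \textbf{Sharp problems.} Robust phase retrieval and related recovery problems
have $\theta=0$ near their solutions. The constant $\mu$ and, in the presence of
outliers, the value $F_\star$ are unknown \citep{zmx,zamx}.
\end{itemize}

\subsection{Existing Works and Challenges}

Proximal linear methods use the models
\[
F(y;z):=f(z)+\nabla f(z)^\top(y-z)+h\big(c(z)+\nabla c(z)(y-z)\big),\qquad
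F_t(y;z):=F(y;z)+\frac{\|y-z\|^2}{2t}.
\]
On a manifold, one iteration computes
\begin{equation}\label{sub}
\tilde z\approx S_t(z):=\operatorname*{arg\,min}_{y\in z+\T_z\M}F_t(y;z)
\end{equation}
and retracts the step to $\M$ \citep{wang}. The IManPL algorithm of \citet{imanpl}
applies accelerated proximal gradient (APG) to the dual of \eqref{sub}. Under its
low accuracy condition, APG stops when its dual value $\underline F$ satisfies
\begin{equation}\label{LACC}
F_t(\tilde z;z)-\underline F\le\rho_l\big(F(z)-F_t(\tilde z;z)\big).\tag{LACC}
\end{equation}
\citet{imanpl} proved that $O(\epsilon^{-3})$ APG iterations in total give an
$\epsilon$-stationary point, meaning $\|z-S_t(z)\|/t\le\epsilon$. In Euclidean space,
predetermined tolerances give the same order up to a logarithm \citep{dp}. That bound
therefore says little about whether adaptive stopping exploits easier problems, or
how well any method could.

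KL inequalities are the standard description of such problems. The resulting rates
usually count outer iterations \citep{ab,hw}, although the subproblems become more
expensive as the gap shrinks. Total work has been analyzed for robust phase retrieval
\citep{zmx,zamx} and, in other settings, by \citet{hlp} and \citet{lw}. For convex
problems, the restart schemes of \citet{ra} and \citet{rg} adapt to unknown growth
and an unknown optimal value with a polylogarithmic overhead in total work.

Lower bounds are known for smooth nonconvex problems \citep{cdhs}, for smooth problems
with $\theta=1/2$ \citep{yfl}, and for linear equations and convex bilinear saddle
problems \citep{nem,ox}. Recent lower bounds for stationarity treat affinely
constrained composite problems \citep{llx}, weakly convex problems \citep{lp} and
nonconvex--concave minimax problems \citep{wgy}. We know of no lower bound for
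\eqref{problem} under \eqref{KL} that captures both the outer and the inner work.
The difficulty is that a hard instance must satisfy \eqref{KL} on its whole sublevel
set and at all scales, including points that no reasonable algorithm visits.

\subsection{Our Methods and Contributions}

Let $G$ and $L$ be the constants defined in \eqref{GL} below, and put
\begin{equation}\label{I}
\I:=\int_\delta^\Delta\left(\frac{G}{s\,g(s)}+\frac{GL}{g(s)^3}\right)ds .
\end{equation}
We show that $\I$ is the complexity of reducing the gap from $\Delta$ to $\delta$.

Our algorithm adds an iteration budget to IManPL. The procedure $\textsc{Step}(t,J)$
runs APG on \eqref{sub} at the current point $z$ until \eqref{LACC} holds with
$\rho_l=1$ or $J$ iterations have been made. It returns $F(z)-F_t(\tilde z;z)$. If
this number is positive, it also replaces $z$ by $\Retr_z(\tilde z-z)$.
Algorithm~\ref{alg} sweeps the step size up and then down for each budget. The use
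of geometrically spaced targets for the decrease follows \citet{rg}.

\begin{algorithm}[ht]
\caption{IManPL with Budgets and Step Size Sweeps}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} $z=z_0\in\M$, constants $G,L$, target accuracy $\delta$.
\FOR{$J=2,4,8,\ldots$}
\STATE $\sigma\leftarrow\sqrt8\,G/J$,\quad
$t_{\min}\leftarrow\min\{1/L,\ \delta/(16\sigma^2)\}$,\quad $t\leftarrow t_{\min}$.
\WHILE{$\textsc{Step}(t,J)\ge t\sigma^2$}
\STATE $t\leftarrow\min\{2t,1/L\}$.
\ENDWHILE
\WHILE{$t>t_{\min}$}
\STATE $t\leftarrow\max\{t/2,t_{\min}\}$. Call $\textsc{Step}(t,J)$ sixteen times.
\ENDWHILE
\ENDFOR
\end{algorithmic}
\end{algorithm}

In the following summary, \eqref{KL} holds on the initial sublevel set, $g\le G$, and
$g(s)$ and $s/g(s)$ are nondecreasing.
\begin{enumerate}[(i)]
\item Every randomized algorithm needs $\Omega(\I)$ oracle calls in the worst case,
even if it knows $h$ (Theorem~\ref{thm:lower}). This is our main result. It requires
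high dimension, monotone $g(s)^2/s$, and sufficiently small $g(\Delta)/G$,
$L\Delta/G^2$ and $\delta/\Delta$. The implied constant is absolute.
\item Algorithm~\ref{alg} reaches gap $\delta$ within $O(\I)$ calls for every $g$
(Theorem~\ref{thm:universal}). It does not use $g$, $\Delta$ or $F_\star$, and it has
no logarithmic overhead.
\item IManPL itself, with \eqref{LACC} and $t=1/(2L)$, needs $O(\I)$ calls whenever
$g(s)^2\le Ls$ (Theorem~\ref{thm:imanpl}). On each fixed semialgebraic instance,
including SSC and SPCA, it finds an $\epsilon$-stationary point with
$o(\epsilon^{-2})$ calls (Corollary~\ref{cor}). This last statement needs no KL
hypothesis, and its constants depend on the instance.
\end{enumerate}
Table~\ref{tab} specializes these results to KL exponents.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
 & $\theta=0$ & $0<\theta\le1/2$ & $1/2\le\theta\le1$\\ \hline
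IManPL, fixed step (Theorem~\ref{thm:imanpl}) & $O(\delta^{-1/2})$ & $O(\delta^{-1/2})$ & $O(\delta^{1-3\theta})$\\ \hline
Algorithm~\ref{alg} (Theorem~\ref{thm:universal}) & $O(\log(1/\delta))$ & $O(\delta^{-\theta})$ & $O(\delta^{1-3\theta})$\\ \hline
Any algorithm (Theorem~\ref{thm:lower}) & $\Omega(\log(1/\delta))$ & $\Omega(\delta^{-\theta})$ & $\Omega(\delta^{1-3\theta})$\\ \hline
\end{tabular}
\caption{Dimension-free oracle complexity for $g(s)=\mu s^\theta$ as $\delta\to0$,
with the other parameters fixed and subject to the hypotheses of each theorem.}
\label{tab}
\end{table}

Section~\ref{sec:pre} defines the problem class and the oracle.
Section~\ref{sec:upper} proves the upper bounds, Section~\ref{sec:lower} proves the
lower bound, and Section~\ref{sec:conc} concludes.

\section{Preliminaries, Notation, and Assumptions}\label{sec:pre}

All norms are Euclidean or operator norms, and
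$\partial F(z)=\nabla f(z)+\nabla c(z)^\top\partial h(c(z))$. We write $A\lesssim B$
if $A\le CB$ for an absolute constant $C$. Our standing assumption is that of
\citet{imanpl}.

\begin{assumption}\label{ass}
The derivatives $\nabla f$ and $\nabla c$ are Lipschitz on $\R^n$ with constants
$L_f$ and $L_c$. The function $h$ is convex and $L_h$-Lipschitz with $L_h>0$. The
manifold $\M$ is compact and has a smooth retraction $\Retr$.
\end{assumption}

By compactness, there are $M_1\ge1$ and $M_2$ such that, for $z,z'\in\M$ and
$v\in\T_z\M$,
\[
\|\Retr_z(v)-z\|\le M_1\|v\|,\quad \|\Retr_z(v)-z-v\|\le M_2\|v\|^2,\quad
\dist(z'-z,\T_z\M)\le M_2\|z'-z\|^2 .
\]
Put $G_F=\sup_\M\|\nabla f\|+L_h\sup_\M\|\nabla c\|$. The positive constants $G$ and
$L$ satisfy
\begin{equation}\label{GL}
G\ge L_h\sup_\M\|\nabla c\|,\qquad L\ge M_1^2(L_f+L_hL_c)+2M_2G_F .
\end{equation}

\begin{definition}
A \emph{profile} is a function $g:(0,\Delta]\to(0,G]$ such that $g(s)$ and $s/g(s)$
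are nondecreasing. It is \emph{regular} if $g(s)^2/s$ is monotone.
\end{definition}

Every power $\mu s^\theta$ with $\theta\in[0,1]$ and $\mu\Delta^\theta\le G$ is a
regular profile. Every profile satisfies
\begin{equation}\label{doubling}
\alpha g(s)\le g(\alpha s)\le g(s),\qquad 0<\alpha\le1 .
\end{equation}
Hence the integrands used below change by a bounded factor when $s$ does. Moving an
endpoint by a bounded factor changes such an integral by a bounded factor, as long as
the ratio of the endpoints stays at least $2$.

\begin{definition}
Let $F_\star=\min_\M F$, and call $F(z)-F_\star$ the \emph{gap} of $z$. The class
$\mathcal P(G,L,\Delta,g)$ consists of the instances of \eqref{problem}, in any
dimension and with an initial point $z_0\in\M$, such that Assumption~\ref{ass} and
\eqref{GL} hold, the gap of $z_0$ is at most $\Delta$, and \eqref{KL} holds at every
$z\in\M$ with $F_\star<F(z)\le F(z_0)$.
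\end{definition}

An algorithm knows $\M$, $\Retr$, $h$ and $z_0$. In one \emph{oracle call}, it chooses
$z\in\M$ and arbitrary vectors $v,\lambda$, and receives
\[
f(z),\quad\nabla f(z),\quad c(z),\quad\nabla c(z)v,\quad\nabla c(z)^\top\lambda .
\]
The lower bound allows unlimited computation between calls. The upper bounds also
bound the number of proximal evaluations of $h$.

\section{Upper Bounds on the First-Order Oracle Complexity}\label{sec:upper}

The proofs in this section do not use minimality of $F_\star$. They apply to any
number $F_\star$ for which the other conditions defining
$\mathcal P(G,L,\Delta,g)$ hold. We write $D_t(z):=F(z)-F_t(S_t(z);z)$ for the exact
model decrease.

\subsection{Technical Lemmas}

\begin{lemma}\label{lem:model}
Let $z,z'\in\M$, $v\in\T_z\M$ and $v'=\Proj_{\T_z\M}(z'-z)$. Then
\[
F(\Retr_z(v))\le F(z+v;z)+\tfrac L2\|v\|^2,\qquad
F(z+v';z)\le F(z')+\tfrac L2\|z'-z\|^2 .
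\]
\end{lemma}
\begin{proof}
Assumption~\ref{ass} gives $|F(y)-F(y;z)|\le\frac12(L_f+L_hL_c)\|y-z\|^2$, and
$F(\cdot\,;z)$ is $G_F$-Lipschitz. Apply these facts at $y=\Retr_z(v)$ and $y=z'$,
and use \eqref{GL}.
\end{proof}

\begin{lemma}[Lemma 6 in \citet{imanpl}]\label{lem:apg}
Run APG on the dual of \eqref{sub} with step size $L_h^2/(tG^2)$. Each iteration uses
$O(1)$ oracle calls and one proximal evaluation. After $j\ge2$ iterations, it gives
$\tilde z\in z+\T_z\M$ and a dual value $\underline F\le F_t(S_t(z);z)$ with
\[
F_t(\tilde z;z)-\underline F\le 8tG^2/j^2 .
\]
\end{lemma}

The cited lemma uses the exact Lipschitz constant of the dual gradient. Its proof,
which follows Corollary~1(b) of \citet{tseng}, holds for any upper bound on that
constant. We use the upper bound $tG^2/L_h^2$ throughout, so that no operator norm has
to be computed. Weak duality gives
$F(z)-F_t(\tilde z;z)\ge D_t(z)-(F_t(\tilde z;z)-\underline F)$. Therefore
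\begin{equation}\label{imp}
F_t(\tilde z;z)-\underline F\le\frac{\rho_lD_t(z)}{1+\rho_l}
\quad\Longrightarrow\quad\text{\eqref{LACC}}\quad\Longrightarrow\quad
F(z)-F_t(\tilde z;z)\ge\frac{D_t(z)}{1+\rho_l}.
\end{equation}

The next lemma is a version of the standard proximal point argument under \eqref{KL}.

\begin{lemma}\label{lem:decrease}
If $F(z)\le F(z_0)$, $z$ has gap $s>0$, and $t\le1/L$, then
$D_t(z)\ge\min\{s/4,\ t\,g(s)^2/64\}$.
\end{lemma}
\begin{proof}
Let $z'$ minimize $F+\frac2t\|\cdot-z\|^2$ over $\M$. Then
$d:=F(z)-F(z')\ge\frac2t\|z'-z\|^2$. If $d<s/2$, the optimality condition at $z'$,
\eqref{KL} and \eqref{doubling} give
\[
\tfrac4t\|z'-z\|\ge|\partial F|(z')\ge g(s)/2 .
\]
Thus $d\ge\min\{s/2,\ t\,g(s)^2/32\}$ in either case. By Lemma~\ref{lem:model},
\[
F_t(z+v';z)\le F(z')+\|z'-z\|^2/t\le F(z)-d/2 .\qedhere
\]
\end{proof}

\subsection{Oracle Complexity of IManPL with a Fixed Step Size}

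\begin{theorem}\label{thm:imanpl}
Let $g$ be a profile and $\delta\le\Delta/2$. On $\mathcal P(G,L,\Delta,g)$, IManPL
with \eqref{LACC} and $t=1/(2L)$ reaches gap at most $\delta$ within
\[
O\left(\int_\delta^\Delta\Big(\frac{G}{\sqrt{Ls^3}}+\frac{GL}{g(s)^3}\Big)ds\right)
\]
oracle calls, with a constant depending only on $\rho_l$. If $g(s)^2\le Ls$ on
$[\delta,\Delta]$, this bound is $O(\I)$.
\end{theorem}
\begin{proof}
Let $v=\tilde z-z$ and $z^+=\Retr_z(v)$. The line search of IManPL accepts the full
step if $F(z^+)\le\frac12(F(z)+F(\tilde z;z))$. This holds by Lemma~\ref{lem:model},
because \eqref{imp} gives $F(z)-F(\tilde z;z)\ge\|v\|^2/(2t)=L\|v\|^2$. Moreover,
\[
F(z^+)\le F_t(\tilde z;z)\le F(z)-D_t(z)/(1+\rho_l).
\]
Fix $s=2^i\delta<\Delta$ and put $d=\min\{s/4,\ t\,g(s)^2/64\}$. By
Lemma~\ref{lem:decrease}, $O(s/d)$ iterates have gap in $(s,2s]$. By
Lemma~\ref{lem:apg} and \eqref{imp}, each of them costs $O(G\sqrt{t/d})$ calls. Here
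we used $s/d\ge1$ and $G\sqrt{t/d}\ge1$. Their total cost is
\[
O\big(Gs\sqrt t\,d^{-3/2}\big)=O\big(G/\sqrt{Ls}+GLs/g(s)^3\big).
\]
Summing over $i\ge0$ proves the theorem.
\end{proof}

\begin{corollary}\label{cor}
Suppose that Assumption~\ref{ass} and \eqref{GL} hold and that $\M,f,h,c$ are
semialgebraic. For each run of the algorithm in Theorem~\ref{thm:imanpl}, there is
$\theta\in[1/2,1)$ such that an $\epsilon$-stationary iterate is reached within
$O(\epsilon^{1/\theta-3})=o(\epsilon^{-2})$ calls as $\epsilon\to0$. The constant
depends on the instance and the run.
\end{corollary}
\begin{proof}
We may assume that no iterate is stationary. The objective values then decrease
strictly to a limit, which we take as $F_\star$. Apply the \L{}ojasiewicz inequality
of \citet{bdl} to $F$ plus the indicator of $\M$. By compactness, \eqref{KL} holds for
all small positive gaps with $g(s)=\mu s^\theta$ and $\theta<1$. We may take
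$\theta\ge1/2$. After a fixed number of iterations, Theorem~\ref{thm:imanpl} applies,
and the gap reaches $\epsilon^{1/\theta}$ within $O(\epsilon^{1/\theta-3})$ calls.
An iterate that is not $\epsilon$-stationary has $D_t\ge t\epsilon^2/2$ by strong
convexity. So $O(\epsilon^{1/\theta-2})$ such iterates remain, and each costs
$O(1/\epsilon)$ calls.
\end{proof}

\subsection{Oracle Complexity for All Profiles}

\begin{theorem}\label{thm:universal}
Let $g$ be a profile and $\delta\le\Delta/2$. On $\mathcal P(G,L,\Delta,g)$,
Algorithm~\ref{alg} reaches gap at most $\delta$ within $O(\I)$ oracle calls, with an
absolute constant.
\end{theorem}
\begin{proof}
Since $t\le1/L$, Lemma~\ref{lem:model} shows that $F$ never increases and that a step
decreases $F$ by at least the returned value. By Lemma~\ref{lem:apg} and \eqref{imp},
that value is at least $D_t(z)/2-t\sigma^2$. Call a step \emph{successful} if it
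returns at least $t\sigma^2$. Lemma~\ref{lem:decrease} gives
\begin{equation}\label{success}
\text{a step from gap $s$ is successful if } s\ge16t\sigma^2\text{ and }g(s)\ge16\sigma .
\end{equation}

Call one pass of the outer loop a \emph{phase}. We claim that a phase ending with gap
$s>\delta$ has $g(s)<16\sigma$. Otherwise, the second condition in \eqref{success}
holds throughout the phase. The first while loop ends with an unsuccessful step, so
the gap is then below $16t\sigma^2$. Each pass of the second while loop preserves this
inequality. Indeed, the gap is below $32t\sigma^2$ after $t$ is reduced, and each of
the sixteen steps removes $t\sigma^2$ until the gap is below $16t\sigma^2$. The final
gap is therefore below $16t_{\min}\sigma^2\le\delta$, a contradiction.

Consider a phase with budget $J$ that starts with gap $s_J>\delta$. The claim for the
previous phase, or $g\le G$ when $J=2$, gives
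\begin{equation}\label{budget}
g(s)\le32\sigma\quad\text{and hence}\quad J\lesssim G/g(s),\qquad 0<s\le s_J .
\end{equation}
We count steps until the gap is at most $\delta$. Each costs $O(J)$ calls. Call a step
\emph{long} if it is a successful step of the first while loop with $t=1/L$ and leaves
a gap above $\delta$. A long step from gap $s$ to gap $s'$ has $s-s'\ge\sigma^2/L$. By
\eqref{budget},
\[
J\lesssim\frac{GL(s-s')}{\sigma^3}\lesssim\int_{s'}^{s}\frac{GL}{g(u)^3}\,du .
\]
The intervals $(s',s)$ are disjoint, so all long steps cost $O(\I)$.

The phase has $O(1+\log(s_J/\delta))$ other steps. If $t_{\min}=1/L$, it has at most
one. Otherwise, a successful step that leaves a positive gap has $t\sigma^2\le s_J$.
Thus $t$ never exceeds $2s_J/\sigma^2=32(s_J/\delta)t_{\min}$, which gives the count.
By \eqref{budget} and the doubling of $J$, these steps cost at most a constant times
\[
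\sum_JJ\int_{\delta/2}^{s_J}\frac{ds}s
=\int_{\delta/2}^{\Delta}\Big(\sum_{J:\,s_J\ge s}J\Big)\frac{ds}s
\lesssim\int_{\delta/2}^\Delta\frac{G\,ds}{s\,g(s)}\lesssim\I .\qedhere
\]
\end{proof}

\section{A Matching Lower Bound}\label{sec:lower}

The hard instances are chains of blocks, and one oracle call reveals at most one new
block. \citet{cdhs} added a separable nonconvex potential to a quadratic chain. We
use the \emph{square root} of the quadratic, and we let the block sizes follow the
profile. The stiffness of each link then depends on the whole point. Controlling this
dependence is the main step, Lemma~\ref{lem:front}.

\subsection{Random Chains}

Fix weights $p_1\ge\cdots\ge p_T>0$, a unit vector $e\in\R^N$ and orthogonal matrices
$O_1,\ldots,O_T$. For $x=(x_1,\ldots,x_T)\in(\R^N)^T$, put $y_j=x_j/p_j$, $y_0=e$ and
$u_j=O_j\cdots O_1e$. Let $\psi(\xi)=\int_0^\xi\min\{2\tau_+,1\}\,d\tau$. For
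$\eta\ge0$, define
\begin{gather*}
A(x)=\big(p_j(y_j-O_jy_{j-1})\big)_{j=1}^T,\qquad H(x)=\|A(x)\|,\\
U_\eta(x)=\sum_{j=1}^Tp_j^2\Big(\tfrac12\|y_j\|^2-\psi(\langle u_j,y_j\rangle-\eta)+\tfrac14\Big).
\end{gather*}
The map $A$ is affine, has $\|\nabla A\|\le2$, and vanishes only at
$x^\star=(p_ju_j)_j$. The gradient of $U_\eta$ is $1$-Lipschitz, and
$\|\nabla U_\eta(x)\|\le\|x\|+\|x^\star\|$.

In all our instances, $\M$ is the unit sphere of $\R^{NT+1}$ and $x$ consists of the
first $NT$ coordinates of $z$. The retraction is normalization, so $M_1=1$ and
$M_2=1/2$. We take $f=0$ and build $c$ from $x$, $A(x)$ and $U_\eta(x)$. Neither $h$
nor $z_0$ depends on the random matrices. The shift $\eta$ hides undiscovered
directions, as in \citet{ws}.

\begin{lemma}\label{lem:random}
Fix $k<T$, the weights and $\eta>0$. Let $O_1=\cdots=O_k=I$, and let the other $O_j$
be independent and Haar distributed. If $N$ is large enough, the following holds for
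every algorithm with probability at least $3/4$. For each $k\le m<T$, the point
queried or returned after $m-k$ calls has $\langle u_j,y_j\rangle\le\eta$ for all
$j>m$.
\end{lemma}
\begin{proof}
Condition on the random seed of the algorithm and treat its output as a query. Say
that the query after $m-k$ calls is made at time $m$. Consider the truncated oracle
that omits the $\psi$-terms with $j>m$ at time $m$. As long as the asserted
inequalities hold, it agrees with the true oracle. It is therefore enough to prove the
lemma for the truncated oracle.

An answer at time $m$ is determined by $O_1,\ldots,O_m$ and, for each $j>m$, by two
products with $O_j$ and one with $O_j^\top$. Let $\mathcal F_m$ be generated by
$O_1,\ldots,O_m$ and the products from earlier times. The query at time $m$ is
$\mathcal F_m$-measurable. Each new product involves one matrix and a vector that is
already determined. By induction, the matrices $O_j$, $j>m$, are independent given
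$\mathcal F_m$. Each is uniform among the orthogonal matrices with a prescribed
restriction to a subspace $E_j^m$ of dimension at most $3T$.

Let $O$ have such a law with subspace $E$. Let a unit vector $u$ and a subspace $W$ of
dimension at most $3T$ be fixed. The vector $O(u-\Proj_Eu)$ is uniform on a sphere of
radius at most $1$ in $(OE)^\perp$. Hence
\begin{equation}\label{haar}
\E\|\Proj_WOu\|\le\|\Proj_Eu\|+\varepsilon_N,\qquad\varepsilon_N:=\sqrt{3T/(N-3T)} .
\end{equation}
For $j>m$, put $\alpha(m,j)=\E\|\Proj_{E_j^m}u_{j-1}\|$, so that $\alpha(k,k+1)=0$.
Condition on $\mathcal F_m$ and on all matrices other than $O_j$. This fixes
$u_{j-1}$, $E_{j+1}^m$, $E_{j+1}^{m+1}$ and the block $x_j$ queried at time $m$. Then
\eqref{haar} gives
\begin{gather*}
\alpha(m,j+1)\le\alpha(m,j)+\varepsilon_N,\qquad
\alpha(m+1,m+2)\le\alpha(m,m+1)+\varepsilon_N,\\
\E|\langle u_j,x_j\rangle|\le\alpha(m,j)+\varepsilon_N ,
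\end{gather*}
where the last inequality uses $\|x_j\|\le1$. Thus
$\E|\langle u_j,x_j\rangle|\le T\varepsilon_N$. By Markov's inequality, the
probability of any violation is at most $T^3\varepsilon_N/(\eta p_T)$. This tends to
zero as $N\to\infty$.
\end{proof}

\subsection{Gradient Bounds for the Nonconvex Chain}

The isometry $x_j\mapsto(O_j\cdots O_1)^\top x_j$ turns $H$ and $U_\eta$ into the same
functions with $O_j=I$ and $u_j=e$. We make this reduction in all deterministic
estimates. Write
\[
U_0(x)=\sum_jp_j^2V(y_j),\qquad
V(y)=\tfrac12\|y\|^2-\psi(\xi)+\tfrac14,\qquad \xi=\langle e,y\rangle .
\]
Then $0\le V(y)\le\frac12\|y-e\|^2$. The part of $\nabla V(y)$ orthogonal to $e$ is
$y-\xi e$, and
\begin{equation}\label{Vprime}
\langle\nabla V(y),e\rangle=
\begin{cases}-\dist(\xi,\{0,1\}),&\xi\le1,\\ \xi-1,&\xi\ge1.\end{cases}
\end{equation}

\begin{lemma}\label{lem:front}
There is an absolute constant $\gamma_0\in(0,1)$ with the following property. Let
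$\gamma_0\ge\gamma_1\ge\cdots\ge\gamma_T>0$ and $p_j=\gamma_j^{3/2}$, and suppose that
\begin{equation}\label{slow}
p_i\ge p_j/2\qquad\text{whenever } j\le i\le\min\{T,\ j+1/\gamma_j\}.
\end{equation}
Let $0<H(x)\le1$, $\Phi=U_0+H$ and $\sigma=\|\nabla\Phi(x)\|$. Let $\ell$ be the first
index with $\xi_\ell:=\langle e,y_\ell\rangle<1/2$, or $T+1$ if there is none. Then
\begin{enumerate}[(a)]
\item $\Phi(x)\le2\sigma^2+\sum_{j\ge\ell}p_j^2$;
\item if $\ell\le T$, then $\sigma\gtrsim\gamma_\ell$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) By \eqref{Vprime}, $\langle\nabla V(y),y-e\rangle$ equals $\|y-e\|^2$ if
$\xi\ge1/2$. It is at least $\frac12\|y-e\|^2-\frac12$ for every $y$. By homogeneity,
$\langle\nabla H(x),x-x^\star\rangle=H$. With $X=\|x-x^\star\|$, we obtain
\[
H+\tfrac12X^2-\tfrac12\sum_{j\ge\ell}p_j^2\le\sigma X\le\sigma^2+\tfrac14X^2 .
\]
Since $\Phi\le H+\frac12X^2$, part (a) follows.

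(b) Put $\gamma=\gamma_\ell$ and $\Lambda=1/H\ge1$. For a sequence $w$, write
$\dot w_j=w_j-w_{j-1}$. Let $R_j=\Lambda p_j\dot y_j$, so that $\|R\|=1$. Set
$R_j=0$ for $j>T$, and $p_{T+1}=p_T$. The blocks of $\nabla\Phi$ are
\[
q_j=R_j-\kappa_jR_{j+1}+p_j\nabla V(y_j),\qquad \kappa_j=p_{j+1}/p_j\le1 .
\]
If $w_0=0$, summation by parts gives
\begin{equation}\label{parts}
\sum_jp_j\langle R_j-\kappa_jR_{j+1},w_j\rangle
=\Lambda\sum_jp_j^2\langle\dot y_j,\dot w_j\rangle .
\end{equation}

\emph{Step 1: reduction to a scalar sequence.} Put
\[
\tau_j=\min\{\xi_j,1\},\qquad r_j=\Lambda p_j\dot\tau_j,\qquad
\nu_j=\dist(\tau_j,\{0,1\}),
\]
with $r_j=0$ for $j>T$. For $w_j=y_j-\tau_je$, we have
$\langle\dot y_j,\dot w_j\rangle\ge\|\dot w_j\|^2$ and
$\langle\nabla V(y_j),w_j\rangle=\|w_j\|^2$. Pair $q_j$ with $p_jw_j$ and sum. With
$W^2=\sum_jp_j^2\|w_j\|^2$, \eqref{parts} gives
$\Lambda\sum_jp_j^2\|\dot w_j\|^2\le\sigma W-W^2\le\sigma^2/4$. Since
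$R_j=r_je+\Lambda p_j\dot w_j$, it follows that
\begin{equation}\label{one}
1-\sigma\sqrt\Lambda/2\le\|r\|\le1 .
\end{equation}
We also have
\begin{equation}\label{super}
r_j-\kappa_jr_{j+1}\ge p_j\nu_j-\|q_j\|,\qquad 1\le j\le T .
\end{equation}
If $\xi_j\ge1$, the left side is nonnegative and $\nu_j=0$. If $\xi_j<1$, take the
component of $q_j$ along $e$ and use \eqref{Vprime}. Replacing $\xi_{j\pm1}$ by
$\tau_{j\pm1}$ can only increase the left side.

Steps 2 and 3 prove
\begin{equation}\label{Hbound}
H\lesssim(\sigma+\gamma)^2 .
\end{equation}
Let $\omega=\lceil100\sqrt\Lambda\rceil$. If $\omega>1/\gamma$, then
$H\le101^2\gamma^2$ and \eqref{Hbound} holds. So assume $\omega\le1/\gamma$ in these
two steps.

\emph{Step 2: the indices $j\le\ell+\omega$.} Now take
\[
\zeta_j=\min\{1,(j-\ell-\omega)_+/\omega\},\qquad w_j=(1-\tau_j-\zeta_j)_+ .
\]
For $j<\ell$ and for $j\ge\ell+2\omega$, we have $w_j\le\nu_j$. For the at most
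$2\omega$ other indices, $w_j\le\nu_j+1$, so $w_j\nu_j\ge(w_j^2-1)/2$. Multiply
\eqref{super} by $p_jw_j$ and sum by parts. With $W^2=\sum_jp_j^2w_j^2$,
\[
\Lambda\sum_jp_j^2\dot\tau_j\dot w_j\ge\tfrac12W^2-\omega p_\ell^2-\sigma W
\ge-\tfrac12\sigma^2-\omega p_\ell^2 .
\]
For $j\le\ell+\omega$, we have $\dot w_j=-\dot\tau_j$. For the other indices,
$\dot w_j=-\beta_j(\dot\tau_j+\dot\zeta_j)$ with $\beta_j\in[0,1]$, so
$\dot\tau_j\dot w_j\le\dot\zeta_j^2/4$. Since $\Lambda\le\omega^2$ and
$\omega p_\ell^2\le\gamma^2$,
\begin{equation}\label{early}
\sum_{j\le\ell+\omega}r_j^2
\le\Lambda\Big(\frac{\sigma^2}2+\omega p_\ell^2+\frac{\Lambda p_\ell^2}{4\omega}\Big)
\le\Lambda(\sigma^2+2\gamma^2).
\end{equation}

\emph{Step 3: the indices $j>\ell+\omega$.} Put $B_j=\sum_{|i-j|\le\omega}\|q_i\|$,
where $i$ ranges over $1,\ldots,T$. We claim that
\begin{equation}\label{steep}
|r_j|\le4B_j+\tfrac14\big(|r_{j-\omega}|+|r_{j+\omega}|\big).
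\end{equation}
In words, a slope of $\tau$ steepens in the downhill direction unless the gradient is
large nearby. To prove the claim, assume $|r_j|>4B_j$ and write $p=p_j$. By
\eqref{slow}, $p/2\le p_i\le2p$ for $|i-j|\le\omega$, $i\le T$. With $Q_i=p_ir_i$,
inequality \eqref{super} gives
\[
Q_i-Q_{i+1}\ge\tfrac14p^2\nu_i-2p\|q_i\|
\]
on this window. If $r_j<0$, sum forward from $j$. If $r_j>0$, sum backward from $j-1$.
The results are, respectively,
\begin{align*}
-Q_m&\ge\tfrac12p|r_j|+\tfrac14p^2\sum_{i=j}^{m-1}\nu_i,&&j\le m\le\min\{j+\omega,T+1\},\\
Q_m&\ge\tfrac12p|r_j|+\tfrac14p^2\sum_{i=m}^{j-1}\nu_i,&&j-\omega\le m\le j .
\end{align*}
In the first case, $Q_{T+1}=0$ forces $j+\omega\le T$. Recall that
$Q_m=\Lambda p_m^2\dot\tau_m$. In both cases, the $\omega$ values $\tau_i$ occurring in
the longest sum are therefore monotone, with spacing at least
$d=|r_j|/(8\Lambda p)$. At most $\omega/4+2\le\omega/2$ of them lie within
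$d\omega/16$ of $\{0,1\}$. That sum is thus at least $d\omega^2/32$. For the
appropriate sign,
\[
|r_{j\pm\omega}|\ge\frac{|Q_{j\pm\omega}|}{2p}
\ge\frac{\omega^2}{2048\Lambda}|r_j|\ge4|r_j| .
\]
This proves \eqref{steep}.

Since $\|B\|\le(2\omega+1)\sigma$, inequalities \eqref{early} and \eqref{steep} give
\[
\|r\|\le\sqrt{\Lambda(\sigma^2+2\gamma^2)}+12\omega\sigma+\tfrac12\|r\| .
\]
With \eqref{one}, this yields $1\lesssim\sqrt\Lambda(\sigma+\gamma)$, which is
\eqref{Hbound}.

\emph{Step 4: the first transition.} Put $b_j=(-r_j)_+$. If $b_j>0$, then
\eqref{super} gives $b_{j+1}\ge b_j+p_j\nu_j-\|q_j\|$. Multiply by $b_j$ and sum. Since
$\sum_jb_jb_{j+1}\le\sum_jb_j^2\le1$, we get $\sum_jp_j\nu_jb_j\le\sigma$. For
$0\le j<\ell$, we have $\nu_j=1-\tau_j$, and $\nu_0=0$. Hence
\begin{equation}\label{transition}
\sigma\ge\Lambda p_\ell^2\sum_{1\le j<\ell}\nu_j(\dot\nu_j)_+
\ge\frac{\gamma^3}{2H}\,\nu_{\ell-1}^2 .
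\end{equation}
If $\sigma\ge\gamma$, there is nothing to prove. Otherwise $H\lesssim\gamma^2$ by
\eqref{Hbound}, so $|\dot\xi_\ell|\le H/p_\ell\lesssim\sqrt\gamma$. For small
$\gamma_0$, this gives $|\dot\xi_\ell|\le1/4$ and hence $\nu_{\ell-1}\ge1/4$. Now
\eqref{transition} gives $\sigma\gtrsim\gamma$.
\end{proof}

\subsection{Oracle Complexity}

\begin{theorem}\label{thm:lower}
There is an absolute constant $\epsilon_0>0$ with the following property. Let $g$ be a
regular profile, and suppose that
\[
g(\Delta)\le\epsilon_0G,\qquad L\Delta\le\epsilon_0G^2,\qquad\delta\le\epsilon_0\Delta .
\]
For every randomized algorithm that makes at most $\epsilon_0\I$ oracle calls, there is
an instance in $\mathcal P(G,L,\Delta,g)$ on which its output has gap larger than
$\delta$ with probability at least $3/4$. The instance has $f=0$, and $\M$ is a sphere
of radius $G/L$ and sufficiently high dimension. With Theorem~\ref{thm:universal},
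this shows that the deterministic and randomized oracle complexities of the class are
$\Theta(\I)$.
\end{theorem}
\begin{proof}
Replacing $F(z)$ by $(L/G^2)F(Gz/L)$ leaves $\I$ unchanged, so assume $G=L=1$. Put
$\gamma(s)=Kg(s)$. We first choose a large absolute constant $K$ and then a small
$\epsilon_0$, so that $\gamma$ and $\Delta$ are as small as needed below. If
$\|x\|\le1/2$, projecting a vector $(w,0)$ onto $\T_z\M$ keeps at least half of its
norm. On this region, it suffices to bound Euclidean gradients in $x$.

The interval $[100\delta,\Delta/100]$ carries a constant fraction of $\I$. By
regularity, the condition $\gamma(s)^2\le10^{-4}s$ splits it into at most two
intervals. Take the one with the larger integral. If the ratio of its endpoints is
below $100$, enlarge it to ratio $100$ within $[100\delta,\Delta/100]$. By
\eqref{doubling}, this changes $\gamma(s)^2/s$ by a factor of at most $100$. We obtain
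an interval $[a,b]$ with $b\ge100a$ on which one of the following holds:
\[
\text{(I)}\ \ \gamma(s)^2\le\frac s{100}\ \text{ and }\
\I\lesssim\int_a^b\frac{ds}{\gamma(s)^3};\qquad
\text{(II)}\ \ \gamma(s)^2\ge\frac s{10^6}\ \text{ and }\
\I\lesssim\int_a^b\frac{ds}{s\gamma(s)} .
\]
In both cases, we draw the $O_j$ as in Lemma~\ref{lem:random}, for a value of $k$
given below. The initial point has $y_j=(1-j/k)_+e$ and a positive last coordinate.

\medskip
\emph{Case I: construction.} Put $s_0=b$, and define
\[
\gamma_j=\gamma(s_{j-1}),\qquad p_j^2=\gamma_j^3,\qquad s_j=s_{j-1}-p_j^2
\]
until the first index $T$ with $s_T<a$. Then $s_T>0$. For $j\le i\le j+1/\gamma_j$, we
have $s_{i-1}\ge s_{j-1}-\gamma_j^2\ge0.99s_{j-1}$. So \eqref{slow} follows from
\eqref{doubling}. Take $k=\lceil1/\gamma_1\rceil$, for which $s_k\ge0.98b$ and $k<T$.
Define
\[
c(z)=\big(U_\eta(x)-a,\ A(x)\big),\qquad h(\alpha,w)=\tfrac16(\alpha+\|w\|)_+ ,
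\]
so that $F=\frac16(U_\eta+H-a)_+$. Here $L_h=\sqrt2/6$, $L_c=1$, and $\|\nabla c\|\le3$
on $\M$. Thus \eqref{GL} holds. Since $\sum_jp_j^2\le b$,
\begin{equation}\label{perturb}
0\le U_\eta-U_0\le\eta b,\qquad\|\nabla U_\eta-\nabla U_0\|\le2\eta\sqrt b .
\end{equation}
Take $\eta\le a/(2b)$. Evaluating at $x^\star$ gives $F_\star=0$. At $z_0$, we have
$H\le p_1/\sqrt k\le\gamma_1^2$ and $U_0\le b/4$. Hence $U_\eta+H\le b$ there, and
$F(z_0)\le\Delta$.

\emph{Case I: the KL inequality.} Let $0<F(z)\le F(z_0)$. By \eqref{perturb},
$\Phi=\Phi(x)$ lies in $[a/2,b]$, and $F(z)\le\Phi$. In particular, $x\ne x^\star$ and
$0<H\le1$. Since $V(y)\ge\frac14\|y\|^2-1$, we have $\|x\|^2\le8b\le1/4$. Apply
Lemma~\ref{lem:front}. If $\sum_{j\ge\ell}p_j^2<\Phi/2$, part (a) gives
\[
\sigma^2\ge\Phi/4\ge\gamma(\max\{\Phi,a\})^2\ge\gamma(\Phi)^2 .
\]
Otherwise $\ell\le T$ and $s_{\ell-1}\ge\Phi/2$, and part (b) gives
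$\sigma\gtrsim\gamma(\Phi/2)\ge\gamma(\Phi)/2$. Since
$\gamma(\Phi)\ge\gamma(a/2)>0$, we can fix $\eta>0$ so small that the gradient error in
\eqref{perturb} is at most $\sigma/2$ at all these points. Then
$|\partial F|(z)\gtrsim Kg(F(z))$ with a constant independent of $K$. For large $K$,
this is \eqref{KL}.

\emph{Case I: the number of calls.} Let $m$ be the last index with $s_m\ge9a$. On the
event of Lemma~\ref{lem:random}, an output produced with at most $m-k$ calls satisfies
\[
U_\eta\ge\tfrac14\sum_{j>m}p_j^2=\tfrac14(s_m-s_T)>2a .
\]
Its gap exceeds $a/6>\delta$. By \eqref{doubling},
$\int_{s_j}^{s_{j-1}}\gamma(s)^{-3}ds\le2$ for each $j$. Therefore
\[
m+1-k\ge\frac12\int_{9a}^{0.98b}\frac{ds}{\gamma(s)^3} .
\]
The right side is at least $0.4\,b/\gamma(b)^3\ge2$. It is also at least a constant
multiple of $\I$. Hence $m-k\gtrsim\I$.

\medskip
\emph{Case II: construction.} Let $P=1+\lfloor\log_2(b/a)\rfloor$ if $g(s)^2/s$ is
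nonincreasing, and let $P=2$ otherwise. For $i=1,\ldots,P$, put
\[
s_i=2^{P-i}a,\qquad k_i=\lceil1/\gamma(s_i)\rceil .
\]
The chain consists of $P$ consecutive groups. Group $i$ has $k_i$ blocks of weight
$s_i\sqrt{k_i}$, so its part of $x^\star$ has norm $s_ik_i$. Take $k=k_1$. By
\eqref{doubling}, $k_i\le k_{i+1}\le2k_i$, so the weights are nonincreasing. We claim
that
\begin{equation}\label{groups}
\sum_{i>m}s_ik_i\le3s_mk_m\quad(1\le m\le P),\qquad T-k=\sum_{i\ge2}k_i\gtrsim\I .
\end{equation}
If $g(s)^2/s$ is nonincreasing, then $k_{i+1}\le\sqrt2k_i+1\le\frac32k_i$. This gives
the first inequality, and comparing the sum with the integral in (II) gives the second.
Otherwise $P=2$ and $s_2k_2\le s_1k_1$. In that case $\gamma(s)\ge\gamma(a)\sqrt{s/a}$
for $s\ge a$, so the integral in (II) is at most $2k_2$.

Let $\mathcal B=\{x:\|x_j\|\le p_j\text{ for all }j\}$, and define
\[
c(z)=(A(x),x),\qquad h=\tfrac16\dist(\,\cdot\,,\{0\}\times\mathcal B).
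\]
Then \eqref{GL} holds. The function $\Psi:=6F=(H^2+\dist(x,\mathcal B)^2)^{1/2}$ is
convex in $x$, vanishes at $x^\star$, and is differentiable elsewhere. At $z_0$, it
equals $s_1\le\Delta$.

\emph{Case II: the KL inequality.} Let $0<\Psi(x)\le s_1$. By \eqref{groups} and (II),
\[
\|x\|\le s_1+4s_1k_1\le s_1+8000\sqrt{s_1}\le1/2 .
\]
Let $H_i$ be the norm of the part of $A(x)$ in group $i$. For $j$ in group $i$, the
Cauchy--Schwarz inequality gives
\begin{equation}\label{cs}
\|y_j-e\|\le\sum_{i'\le i}H_{i'}/s_{i'} .
\end{equation}
So the part of $x-x^\star$ in group $i$ has norm at most
$k_i\sum_{i'\le i}2^{i'-i}H_{i'}$. Let $m$ be the last index with $s_m\ge\Psi$. By
Young's convolution inequality, the part of $x-x^\star$ in groups $1,\ldots,m$ has norm
at most $2k_m\Psi$. If $m<P$, then $s_m<2\Psi$. By \eqref{groups}, the remaining part
then has norm at most
\[
\dist(x,\mathcal B)+2\sum_{i>m}s_ik_i\le13k_m\Psi .
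\]
Convexity now gives
\[
\|\nabla\Psi\|\ge\frac{\Psi}{\|x-x^\star\|}\ge\frac1{15k_m}\ge\frac{\gamma(\Psi)}{30} .
\]
For large $K$, this proves \eqref{KL}.

\emph{Case II: the number of calls.} Use Lemma~\ref{lem:random} with $\eta=1/2$. On its
event, an output produced with fewer than $T-k$ calls has $\|y_T-u_T\|\ge1/2$. By
\eqref{cs}, $1/2\le2H/a$. The gap is thus at least $a/24>\delta$, and $T-k\gtrsim\I$ by
\eqref{groups}.

\medskip
In both cases, every choice of the matrices gives an instance in
$\mathcal P(G,L,\Delta,g)$. An algorithm with at most $\epsilon_0\I$ calls fails with
probability at least $3/4$ over the matrices and its own randomness. By averaging, it
fails with at least that probability on some fixed instance.
\end{proof}

\section{Conclusion}\label{sec:conc}

Under the hypotheses of Theorem~\ref{thm:lower}, the integral \eqref{I} is the
dimension-free oracle complexity of \eqref{problem} on a KL class, up to absolute
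constants. The adaptive stopping condition of IManPL already attains it when
$g(s)^2\le Ls$. Budgets and step size sweeps attain it for every regular profile,
without knowledge of the profile or the optimal value.

The lower bound concerns the whole class in high dimension, and it does not rule out
faster methods for SSC or SPCA themselves. Algorithm~\ref{alg} needs $\delta$ in
advance, and it reaches that accuracy without certifying it. We leave open whether one
run can be optimal for all $\delta$ at once, and whether the lower bound holds without
monotonicity of $g(s)^2/s$.

\end{document}
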